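# A binomial law and an exact greedy algorithm for one-sided, equal-cost assignment interdiction with forbidden edges

Claude

*Autonomous unpublished manuscript*

**Abstract** In linear assignment interdiction a leader deletes vertices of a complete $n\times n$ bipartite graph, and a follower then selects a most profitable assignment. We ask how many vertices of one side must be deleted to keep the follower off a given set of forbidden edges. If edges are forbidden independently with probability $q$, and ties are broken by a fixed rule, then this number is exactly $\mathrm{Binomial}(n,q)$ for *every* profit matrix. The reason is that each instance has a unique stable solution, which is optimal. A greedy exchange algorithm finds it, using at most $n(n+3)/4$ exchanges in expectation on such random instances. In the worst case the problem is polynomially equivalent to mean payoff games, and it becomes strongly *NP*-hard with deletion costs 1 and 2. Finally, suppose that both sides of the random instance can be interdicted, at fixed costs $a\le b$ per vertex, and that $q\in(0,1)$ is fixed. Then the algorithm is asymptotically within a factor $1+(1-q)a/b$ of optimal for every profit matrix, and this factor is tight.

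**Keywords** Bilevel programming · Assignment interdiction · Random instances · Mean payoff games

## 1 Introduction

In an interdiction problem a *leader* removes resources, and a *follower* optimizes over what is left. If the two objectives are unrelated, then the purpose of a deletion is to steer the follower. One would expect the cost of steering to depend on the follower's objective.

We study this dependence for the *Linear Assignment Interdiction Problem* (**LAIP**) of Stozhkov et al. (2016). Consider a bipartite graph with rows $V$ and columns $U$, both indexed by $1,\dots,n$. The leader keeps sets $I\subseteq V$ and $J\subseteq U$. The follower selects a matching $M(I,J)$ between them that maximizes the sum of the profits $d_{ij}$. The leader solves

$$\textbf{LAIP:}\qquad \min_{I,J}\ \sum_{i\notin I}a_i+\sum_{j\notin J}b_j+\sum_{(i,j)\in M(I,J)}c_{ij}. \tag{1}$$

Stozhkov et al. prove strong *NP*-hardness using leader's costs that are either zero or prohibitive. They also show that for unit edge costs it suffices to interdict one side, and they test a greedy heuristic on instances with random $\mathbf c$ and $\mathbf d$. These three ingredients suggest the following question: *if the leader interdicts one side and the prohibitive edges are random, then which followers are expensive to steer?*

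In the *one-sided* problem $J=U$. We write $M(I)=M(I,U)$ and denote the leader's objective by $f(I)$. By **LAIP-F** we mean the one-sided problem with $a_i=a>0$ and $c_{ij}\in\{0,C\}$, where $C>an$. Edges of cost $C$ are *forbidden*. Unless stated otherwise, we assume:

**A1.** The graph is complete, $\mathbf d$ is positive, and $\mathbf a,\mathbf b,\mathbf c$ are nonnegative.

**A2.** Distinct sets of edges have distinct total profits.

Assumption **A2** only fixes a tie-breaking rule. For integer profits it is enforced by numbering the edges $e=0,\dots,n^2-1$ and replacing $d_e$ with $2^{n^2}d_e+2^e$.

Our answer is that all followers are equally expensive. If edges are forbidden independently with a common probability, then the optimal number of deletions in **LAIP-F** has the same binomial law for every $\mathbf d$ and every finite $n$. The proof rests on a deterministic uniqueness result, which also yields an exact algorithm and determines the complexity of **LAIP-F**.

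Two lines of earlier work are close to ours. The first concerns bilevel matching. Zenklusen (2010) studies budgeted zero-sum interdiction. Gassner and Klinz (2009) let each decision maker control a set of edges, and Buchheim et al. (2026) classify, in that setting, problems of inducing a response with mandatory and forbidden edges. These are worst-case studies of different models.

The second line concerns tropical inequalities, whose connections to optimal assignments and mean payoff games are known (Akian et al. 2012). Loho (2020) solves such systems by pivoting on signed bipartite graphs, and our exchange step is of a similar kind. Allamigeon et al. (2014), following Adler et al. (1987), obtain polynomial average running time for distributions invariant under sign flips of rows and columns. From this work we borrow the ideas of adding rows one at a time and of counting the vertices on a parametric path. Flip invariance requires unbiased signs, whereas we allow any bias but require independent rows. Classical relatives of our binomial law are the formula of Wendel (1962) and the universal Gröbner basis of maximal minors (Bernstein and Zelevinsky 1993). Neither is used below.

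Section 2 collects properties of the follower's dual prices. Section 3 presents the algorithm and the uniqueness result. Section 4 treats worst-case complexity, Sect. 5 analyzes random instances, and Sect. 6 concludes.

## 2 Basic properties of dual prices

For a vector $v\in\mathbb R^U$ of prices and any row $i\in V$, let $u_i(v)=\max_j(d_{ij}-v_j)$. Edges that attain this maximum are *tight*. Columns not covered by a given matching are *free*. We say that $v$ *supports* the matching if $v\ge0$, $v$ vanishes on the free columns, and all edges of the matching are tight.

By **A1**, the follower assigns every row of $I$. Linear programming duality shows that a matching with row set $I$ is optimal if and only if it has a support. In this case each of its supports also supports every other optimal matching. These two facts do not require **A2**.

Let $v$ support $M(I)$. Define a digraph $D(I,v)$ on $U$ with an arc $j\to l$ whenever $l\ne j$, $(i,j)\in M(I)$ and $(i,l)$ is tight. Any other support $v'$ satisfies $d_{ij}-v'_j\ge d_{il}-v'_l$, and hence

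$$v'_j-v_j\le v'_l-v_l\qquad\text{for every arc } j\to l \text{ of } D(I,v). \tag{2}$$

Let $R=R(I,v)$ be the set of columns from which no free column can be reached. No arc leaves $R$, and $R$ contains no free column. The largest support in the next statement goes back to Shapley and Shubik (1971).

**Proposition 1** *Let $I\ne V$ and let $v$ support $M(I)$.*

*(i) If $j\notin R(I,v)$, then $v'_j\le v_j$ for every support $v'$ of $M(I)$.*

*(ii) There is a componentwise largest support $v^I$, and $R(I,v)=\emptyset$ if and only if $v=v^I$.*

*(iii) If $i\notin I$, $j\notin R(I,v)$ and $(i,j)$ is tight, then $(i,j)\in M(I\cup\{i\})$.*

*Proof* For (i), apply (2) along a path from $j$ to a free column, where both prices vanish.

For (ii), note that a free column exists, so the supports form a nonempty bounded polyhedron. Choose a support with the largest sum. Its set $R$ is empty, since otherwise all prices in $R$ could be raised slightly. By (i), any support with $R=\emptyset$ is componentwise largest.

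For (iii), take a simple path $j=j_0\to j_1\to\dots\to j_r$ to a free column. Let $i_0=i$, and for $s\ge1$ let $i_s$ be the row assigned to $j_{s-1}$. Assigning $i_s$ to $j_s$ for all $s=0,\dots,r$ gives a matching with row set $I\cup\{i\}$ that is supported by $v$. This matching is $M(I\cup\{i\})$. □

The path in the last argument is determined by the symmetric difference of $M(I)$ and $M(I\cup\{i\})$. Thus, it does not depend on $v$.

## 3 Greedy exchange algorithm

### 3.1 Basic scheme

Fix a set $W$ of *acceptable* edges. For an instance of **LAIP** we use

$$W=\{(i,j):c_{ij}\le a_i\}. \tag{3}$$

Call $I$ *admissible* if $M(I)\subseteq W$. Subsets of admissible sets need not be admissible. For example, let the two rows of $\mathbf d$ be $(8,1)$ and $(4,2)$, and let $W=\{(1,1),(2,2)\}$. Then $\{1,2\}$ is admissible, while $\{2\}$ is not.

For every $i\in V$, let $e_i(I)$ be the edge of $M(I\cup\{i\})$ that covers row $i$. Call $I$ *stable* if

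$$i\in I\iff e_i(I)\in W\qquad\forall\, i\in V. \tag{4}$$

Under (3), this means that each kept row costs at most its deletion cost, and each deleted row would cost more than that if it were restored.

Let $I$ be admissible, and let $i\notin I$ satisfy $e_i(I)\in W$. Consider the path $i_0,j_0,\dots,i_r,j_r$ from the proof of Proposition 1(iii), which exists for $v=v^I$. The *exchange step* for $(I,i)$ is defined as follows:

- If all edges $(i_s,j_s)$ are acceptable, then assign each $i_s$ to $j_s$ and set $I'=I\cup\{i\}$.
- Otherwise, let $s\ge1$ be the first index with $(i_s,j_s)\notin W$. Assign $i_0,\dots,i_{s-1}$ to $j_0,\dots,j_{s-1}$, respectively, and set $I'=(I\cup\{i\})\setminus\{i_s\}$.

The new matching is acceptable and covers all previously covered columns. Any support of $M(I)$ for which the path is tight also supports the new matching. Hence the new matching is $M(I')$, and $I'$ is admissible.

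> **Algorithm 1** Greedy exchange
>
> 1. $I\leftarrow\emptyset$.
> 2. While some $i\notin I$ has $e_i(I)\in W$, perform the exchange step for $(I,i)$.
> 3. Return $I$.

**Proposition 2** *For every $W$ there is exactly one stable set $S(W)$. Algorithm 1 returns $S(W)$ from any admissible starting set and for any choice of rows, and it never visits a set twice. If $I$ is admissible, then $M(S(W))$ covers every column covered by $M(I)$. In particular, $S(W)$ is an admissible set of maximum cardinality.*

*Proof* First, we show termination. A step never decreases $|I|$. Suppose that $|I'|=|I|$. Since $v^I$ supports $M(I')$, we have $v^{I'}\ge v^I$. By Proposition 1(ii)–(iii), the entering row has only one tight edge under $v^I$. Thus, the covered column $j_0$ has no outgoing arc in $D(I',v^I)$, and Proposition 1(ii) gives $v^{I'}\neq v^I$. Therefore, each step increases either $|I|$ or, at constant $|I|$, the sum of the prices $v^I$. No set is repeated.

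The final set is admissible and allows no step, so it is stable. Hence every $W$ has at least one stable set.

Next, we count the pairs $(I,W)$ that satisfy (4). The edges $e_1(I),\dots,e_n(I)$ are distinct and do not depend on $W$. Thus, each of the $2^n$ sets $I$ is stable for exactly $2^{n^2-n}$ sets $W$, which gives $2^{n^2}$ pairs. There are $2^{n^2}$ sets $W$, and each occurs in some pair. Consequently, each occurs in exactly one.

Finally, start the algorithm at an admissible set $I$. It ends at $S(W)$, and no step uncovers a column. □

Making all or none of the edges of a row acceptable forces the row into or out of $S(W)$. Thus, (4) defines a unique sink orientation of the $n$-cube in the sense of Szabó and Welzl (2001).

### 3.2 Special cases: forbidden edges and bottleneck costs

For arbitrary $\mathbf c$ and a deletion budget $0\le r<n$, define the leader's bottleneck value

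$$\beta_r=\min_{|I|\ge n-r}\ \max_{e\in M(I)}c_e,$$

and let $W_t=\{e:c_e\le t\}$.

**Proposition 3** *Algorithm 1 solves **LAIP-F** exactly, and the optimal value is $a(n-|S(W)|)$. For arbitrary $\mathbf c$, we have $\beta_r\le t$ if and only if $|S(W_t)|\ge n-r$.*

*Proof* In **LAIP-F**, deleting all rows costs $an<C$. Hence the optimal sets are precisely the largest admissible sets. Similarly, $\beta_r\le t$ holds if and only if some set of at least $n-r$ rows is admissible for $W_t$. Both claims follow from Proposition 2. □

## 4 Computational complexity issues

In this section profits are integers and **A2** is not assumed. The follower breaks ties either in the leader's favor (the *optimistic* case) or against the leader (the *pessimistic* case).

For costs in $\{0,C\}$ both cases reduce to **A2**. Multiply all profits by $n+1$. On each forbidden edge, subtract 1 in the optimistic case and add 1 in the pessimistic case. Then perturb as in Sect. 1. Among the originally optimal assignments, the follower now minimizes or maximizes, respectively, the number of forbidden edges. Thus, the admissible sets are preserved.

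We use the following decision problem.

**MAX-ATOM**

INSTANCE: Variables $x_1,\dots,x_N$ and inequalities

$$x_{g(t)}\le\max_{h\in H_t}\,(x_h+\alpha_{th}),\qquad t=1,\dots,T, \tag{5}$$

with nonempty index sets $H_t$ and integers $\alpha_{th}$ given in binary.

QUESTION: Does (5) have a real solution?

This problem is polynomial-time equivalent to deciding the winner of a mean payoff game (Möhring et al. 2004; Bezem et al. 2010).

**Proposition 4** *In both the optimistic and pessimistic cases, **LAIP-F** and mean payoff games are equivalent under polynomial-time Turing reductions.*

*Proof* First, we reduce **LAIP-F** to **MAX-ATOM**. Assume **A2** and $n\ge2$. For a column $j^*$ with at least one acceptable edge, consider the following system in the variables $z$, $v_j$ and $w_{ij}$:

$$\begin{aligned}
z&\le v_j &&\forall\, j\in U,\\
w_{ij}&\le v_l+d_{ij}-d_{il}-1/n &&\forall\,(i,j)\in W,\ l\ne j,\\
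v_j&\le\max\big(\{z\}\cup\{w_{ij}:(i,j)\in W\}\big) &&\forall\, j\ne j^*,\\
v_{j^*}&\le\max\{w_{ij^*}:(i,j^*)\in W\}.
\end{aligned}\tag{6}$$

After scaling by $n$, it has the form (5). We claim that (6) is solvable if and only if $M(I)$ covers $j^*$ for some admissible $I$.

Given a solution, shift it so that $z=0$. For each column $j$, select one edge $(i,j)\in W$ with $v_j\le w_{ij}$, if there is one. A selected edge is the only tight edge of its row, so the selected edges form a matching. This matching covers $j^*$, and its free columns have price zero. Hence it is supported by $v$, and its row set is admissible.

Conversely, let $M(I)\subseteq W$ cover $j^*$. By integrality and uniqueness, $M(I)$ remains optimal if the profit of each of its edges is lowered by $1/n$. Take a support $v$ for the lowered profits, set $z=0$, and make each $w_{ij}$ as large as (6) permits. This solves (6).

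By Proposition 2, at most $n$ such tests identify the columns covered by $M(S(W))$, and hence the optimal value. To obtain an optimal set, remove edges from $W$ one at a time whenever the value is preserved. The remaining edges form the assignment of an optimal set.

For the opposite reduction, take an instance of (5). Let $m=N+T$, $\Delta=\max|\alpha_{th}|$ and $B=(m+1)\Delta+2$. Create columns $x_1,\dots,x_N,y_1,\dots,y_T$ and the following rows:

- For each variable $x_g$, a row $g$ with profit $B$ on $x_g$ and on every $y_t$ with $g(t)=g$. Its only acceptable edge leads to $x_g$.
- For each $t$ and $h\in H_t$, a row $(t,h)$ with profit $B$ on $y_t$ and profit $B-\alpha_{th}$ on $x_h$. Its only acceptable edge leads to $y_t$.

Add dummy columns to balance the graph, and set all remaining profits to 1. We show that (5) is solvable if and only if the optimistic instance has an admissible set of $m$ rows.

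Such a set has an optimal acceptable assignment that covers all $m$ non-dummy columns. Let $v$ be a support, and let row $(t,h)$ cover $y_t$. Tightness for rows $g(t)$ and $(t,h)$ gives

$$v(x_{g(t)})\le v(y_t)\le v(x_h)+\alpha_{th}, \tag{7}$$

so (5) is solvable.

Conversely, given a solution of (5), choose for each $t$ an index $h=h(t)$ that attains the maximum. The difference constraints (7) are then solvable. By the standard shortest-path construction, they have a solution in $[0,m\Delta]$. Extend it by zero to the dummy columns. These prices support the acceptable assignment of the $m$ rows $g$ and $(t,h(t))$, because each of its edges has net profit greater than 1 and (7) holds.

Finally, the transformation to **A2** removes all ties from this instance, so the reduction also covers the pessimistic case. □

Recent preprints give a quasi-polynomial algorithm for mean payoff games (OpenAI 2026) and announce strongly polynomial bounds (arXiv:2612.09645). By Proposition 4, quasi-polynomial or polynomial solvability carries over to **LAIP-F**. None of our proofs depends on these preprints.

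The assumption of equal deletion costs is essential.

**Proposition 5** *The one-sided problem with $a_i\in\{1,2\}$, $d_{ij}\in\{1,2,4\}$ and $c_{ij}\in\{0,2n+1\}$ is strongly NP-hard in both the optimistic and pessimistic cases.*

*Proof* Take a graph with $N$ vertices, $T$ edges and minimum vertex cover size $\tau$.

For each vertex $g$, create a column $x_g$ and two rows whose only acceptable edges lead to $x_g$. The *heavy* row has deletion cost 2 and profit 2 on $x_g$. The *light* row has deletion cost 1 and profit 4 on $x_g$.

For each edge $t$, create a column $y_t$ and, for each endpoint $g$ of $t$, a row $(t,g)$ with deletion cost 1. This row has profit 2 on $y_t$, which is its only acceptable column, and profit 4 on $x_g$. Balance the graph with dummy columns and set all other profits to 1. As before, optimal sets are admissible.

An admissible set keeps at most one of the two rows created for each column. If it keeps $(t,g)$, then it keeps the light row of $g$. Otherwise, the follower would gain by moving $(t,g)$ to $x_g$ and moving the heavy row, if present, to $y_t$. Let $K$ be the set of vertices whose light rows are kept. The deletion cost is then at least $N+T+|K|$ plus the number of edges not covered by $K$. This is at least $N+T+\tau$.

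Conversely, let $K$ be a minimum vertex cover. Keep the light rows of $K$, the heavy rows of the other vertices, and one row $(t,g)$ with $g\in K$ for each $t$. Put price $5/2$ on $x_g$ for $g\in K$, and price zero elsewhere. The acceptable edge of each kept row is its only tight edge, so these edges form the unique optimal assignment. The deletion cost is $N+T+\tau$. □

## 5 Random instances

### 5.1 Setup and distribution of the cost

Fix $\mathbf a$ and any $\mathbf d$ that satisfies **A1**–**A2**, and assume:

**A3.** The rows of the random matrix $\mathbf c$ are independent. Entries in the same row have the same distribution, but they may be dependent.

Let $W$ be given by (3), let $S=S(W)$, and put $p_i=\Pr(c_{i1}\le a_i)$.

**Proposition 6** *Under **A1**–**A3**, the vector $(c_{e_1(S)},\dots,c_{e_n(S)})$ has the same distribution as $(c_{11},\dots,c_{n1})$. Consequently, for every $\mathbf d$:*

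*(i) the events $i\in S$ are independent and have probabilities $p_i$;*

*(ii) the cost $f(S)$ is distributed as $\sum_i\min\{a_i,c_{i1}\}$;*

*(iii) if each edge of **LAIP-F** is forbidden with probability $q$, then the optimal number of deletions is $\mathrm{Binomial}(n,q)$;*

*(iv) the bottleneck value $\beta_r$ is distributed as the $(n-r)$-th smallest of $c_{11},\dots,c_{n1}$.*

*Proof* The sets $Q_I=\{y\in\mathbb R^n: y_i\le a_i\iff i\in I\}$, $I\subseteq V$, partition $\mathbb R^n$. Let $Y^I=(c_{e_i(I)})_{i\in V}$ and $Y=(c_{i1})_{i\in V}$. For fixed $I$, the vector $Y^I$ takes one prescribed entry from each row, so by **A3** it is distributed as $Y$. By the uniqueness in Proposition 2, we have $S=I$ if and only if $Y^I\in Q_I$. Thus, for every Borel set $A$,

$$\Pr(Y^S\in A)=\sum_I\Pr(Y^I\in A\cap Q_I)=\sum_I\Pr(Y\in A\cap Q_I)=\Pr(Y\in A).$$

By (4), $S=\{i:Y^S_i\le a_i\}$ and $f(S)=\sum_i\min\{a_i,Y^S_i\}$, which gives (i) and (ii). Claim (iii) follows from (i) and Proposition 3. For (iv), apply (i) with all $a_i=t$ and use Proposition 3 again. □

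For example, if the entries of $\mathbf c$ are independent and uniform on $[0,1]$, then $\mathbb E\beta_r=(n-r)/(n+1)$ for every follower. If all data are independent and uniform on $[0,K]$, as in the continuous version of the test classes of Stozhkov et al. (2016), then conditioning on $\mathbf a$ and $\mathbf d$ gives $\mathbb Ef(S)=nK/3$.

For general costs, $S$ need not be optimal. However, no better bound than (ii) holds for the one-sided optimum for all followers. Indeed, let every diagonal profit exceed twice the largest off-diagonal profit. Then $M(I)$ is always diagonal, and the one-sided optimum is $\sum_i\min\{a_i,c_{ii}\}$.

### 5.2 Number of exchange steps

Next, we specify the choice of rows in Algorithm 1. Phase $k$ involves only the rows $[k]=\{1,\dots,k\}$ and maintains a support $v$ of $M(I)$. A row $i\in[k]\setminus I$ is *urgent* if it has a tight edge ending outside $R=R(I,v)$, while all its unacceptable tight edges end in $R$. By Proposition 1(iii), an urgent row has $e_i(I)\in W$.

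> **Algorithm 2** Greedy exchange with ascending prices
>
> 1. $I\leftarrow\emptyset$, $v\leftarrow0$.
> 2. For $k=1,\dots,n$:
>    - (a) If $e_k(I)\in W$, perform the exchange step for $(I,k)$.
>    - (b) While $I\ne V$ and $R\neq\emptyset$: if some row $i$ is urgent, perform the exchange step for $(I,i)$; otherwise, raise all prices in $R$ equally until a new edge of a row in $[k]$ becomes tight.
> 3. Return $I$.

**Proposition 7** *Under **A1**–**A2**, Algorithm 2 returns $S(W)$. If **A3** also holds, then it performs at most $n(n+3)/4$ exchange steps and $O(n^5)$ arithmetic operations in expectation.*

*Proof* We show that each phase starts with $v=v^I$, and that the following properties hold throughout loop (b):

- **P1.** $I\subseteq[k]$ is admissible, and $v$ supports $M(I)$.
- **P2.** Every row of $[k]\setminus I$ has an unacceptable tight edge.
- **P3.** If $R\ne\emptyset$, then $k\in I$, and every column of $R$ has a path to the column $\kappa$ assigned to $k$. In particular, $\kappa\in R$.

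If step (a) makes no exchange, then $R=\emptyset$ and the tight edge $e_k(I)$ is unacceptable, so the properties hold.

Consider an exchange step. It preserves **P1**, and it preserves **P2** because a deleted row has an unacceptable tight edge. Each reassigned column $j_s$ with $s\ge1$ acquires an arc to $j_{s-1}$. In step (a) we have $j_0=\kappa$. In loop (b) the path avoids $R$, so neither row $k$ nor the paths inside $R$ are affected, and $j_0$ acquires an arc into $R$ by urgency and **P2**. In both cases, all reassigned columns reach $\kappa$. Any other column can follow its old path until it reaches a reassigned column, a free column or $\kappa$. Thus, **P3** holds.

Consider a price increase. Rows assigned to $R$ have all their tight edges in $R$ and keep them. Tight edges ending outside $R$ also remain tight. Hence **P1** and **P3** are preserved, and $R$ can only shrink. A non-urgent row of $[k]\setminus I$ either has an unacceptable tight edge ending outside $R$, or has all its tight edges in $R$. Hence **P2** is preserved.

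The increase is finite, since row $k$ has all its tight edges in $R\ne U$. Afterwards, one more row of $[k]$ has a tight edge ending outside $R$. Thus, at most $n$ increases occur consecutively within a phase, and each takes $O(n^2)$ operations.

By Proposition 2, the number of exchanges is finite. A phase ends with $I=V$ or with $v=v^I$. In the latter case, **P2** states that $e_i(I)\notin W$ for all $i\in[k]\setminus I$. Hence the output is stable.

It remains to count the exchanges in loop (b). Fix $k$, $I$ and $i$, and consider all sets $W$ for which this loop performs the step for $(I,i)$ in phase $k$.

First, we show that the price vector at this step is the same for all such $W$. Let $v$ and $v'$ be two such vectors. Under each of them, $e_i(I)$ is tight and ends outside the corresponding set $R$. By Proposition 1(i), its column has the same price in both, so $u_i(v)=u_i(v')$. Under $v$, row $i$ also has a tight edge $(i,l)$ with $l\in R(I,v)$, which implies $v'_l\ge v_l$. By **P3** and (2), $v'_\kappa\ge v_\kappa$, and by symmetry $v'_\kappa=v_\kappa$. Every column reaches $\kappa$ or a free column in $D(I,v)$, so (2) gives $v'\le v$. By symmetry, $v'=v$.

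Second, merge all free columns into one node. The tight edges then form a forest, because the two alternating halves of a cycle would have equal profits, contrary to **A2**. The tight edges of the rows in $I$ connect all columns of $R$ to each other, and likewise all columns outside $R$. Row $i$ joins these two parts. Therefore, row $i$ has exactly one tight edge into each part, and every row outside $I\cup\{i\}$ has exactly one tight edge.

Consequently, the step requires a prescribed acceptable edge in each row of $I$, and a prescribed unacceptable edge in each row of $[k]\setminus(I\cup\{i\})$. In row $i$ it requires one prescribed edge of each kind. By **A3**, its probability is at most

$$\min\{p_i,1-p_i\}\ \prod_{h\in I}p_h\prod_{h\in[k]\setminus(I\cup\{i\})}(1-p_h).$$

The sum over $I\subseteq[k]\setminus\{i\}$ is at most $1/2$. No set is visited twice, there are $n(n-1)/2$ pairs $i<k$, and step (a) contributes at most $n$ exchanges. The expected total is thus at most $n+n(n-1)/4$. Each exchange and each phase accounts for $O(n^3)$ operations. □

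### 5.3 Interdiction of both sides

Finally, we compare $S$ with the optimal value $f^*$ of the unrestricted problem (1). Let $a_i=a$ and $b_j=b$, where $0<a\le b$. Let the costs $c_{ij}$ be independent, equal to $0$ with probability $p\in(0,1)$ and to $C>an$ with probability $q=1-p$.

Denote by $\ell_m$ the largest number of acceptable edges in the first $m$ columns that increase strictly in both indices. The *product follower* has $d_{ij}=(n+1-i)(n+1-j)$. Its optimal assignments are unique, so enforcing **A2** does not change them.

We use two known results.

- The $k\times k$ minors of a matrix of indeterminates form a Gröbner basis for a term order that selects their main diagonals (Sturmfels 1990).
- For $0<\mu\le1$, the ratio $\ell_{\lfloor\mu n\rfloor}/n$ converges in probability to $\psi(\mu)$, where $\psi(\mu)=\mu$ for $\mu\le p$ and $\psi(\mu)=(2\sqrt{p\mu}-p-p\mu)/q$ for $\mu\ge p$ (Seppäläinen 1997).

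**Proposition 8** *Let $1\le k\le m\le n$. For every $\mathbf d$ satisfying **A1**–**A2**, the probability that $M(I,J)\subseteq W$ for some $I,J$ with $|I|=k$ and $|U\setminus J|=m-k$ is at most $\Pr(\ell_m\ge k)$. For the product follower the two events coincide.*

*Proof* The product follower assigns $I$, in increasing order, to the $k$ smallest elements of $J$. These can be any $k$ of the first $m$ columns, which proves the last claim.

Let $X=(x_{ij})$ be an $n\times n$ matrix of indeterminates. Let $\Lambda$ be a real $n\times m$ Vandermonde matrix, so that any $m$ of its rows are independent. Let $\mathfrak a$ be the ideal generated by the $k\times k$ minors of $X\Lambda$. Subscripts on matrices below select rows, and $X_{I,K}$ is the submatrix with rows $I$ and columns $K$.

Given $I$ and $J$, let the columns of an $m\times k$ matrix $\Gamma$ be a basis of the kernel of $\Lambda_{U\setminus J}$, and put $Z=\Lambda\Gamma$. The rows of $Z$ outside $J$ vanish. For every $k$-subset $K\subseteq J$, the matrix $Z_K$ is nonsingular, because $\Lambda_{K\cup(U\setminus J)}$ is. By the Cauchy–Binet formula,

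$$\det(X_I\Lambda\Gamma)=\sum_{K\subseteq J,\ |K|=k}\det Z_K\,\det X_{I,K}$$

belongs to $\mathfrak a$. Its monomials are exactly the assignments of $I$ into $J$. For a term order that refines the weights $\mathbf d$, its leading monomial is $\prod_{e\in M(I,J)}x_e$. Hence at most $\dim\mathfrak a_t$ monomials of degree $t$ are divisible by one of these products.

The entries of $X\Lambda$ are independent linear forms. By a linear change of variables and Sturmfels' theorem, $\dim\mathfrak a_t$ equals the number of monomials of degree $t$ that are divisible by an increasing chain of length $k$ in the first $m$ columns.

Now draw a monomial with independent exponents, each equal to $h\ge0$ with probability $qp^h$. Its support is distributed as $W$, and monomials of equal degree are equally likely. Summing the comparison over $t$ completes the proof. □

**Proposition 9** *In the above model, fix $a$, $b$, $p$ and $\varepsilon>0$. As $n\to\infty$, uniformly over all $\mathbf d$ satisfying **A1**–**A2**,*

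$$\Pr\big(f(S)\le(1+pa/b+\varepsilon)f^*\big)\to1.$$

*For the product follower, $f(S)/f^*\to1+pa/b$ in probability.*

*Proof* By Proposition 6, $f(S)/n\to aq$ in probability, uniformly in $\mathbf d$. Put $\gamma=aq/(1+pa/b)$. First, we show that

$$\min_{0\le\mu\le1}\ \big[a(1-\psi(\mu))+b(\mu-\psi(\mu))\big]=\gamma. \tag{8}$$

For $\mu\le p$, the expression is at least $aq\ge\gamma$. For $\mu\ge p$, it equals $(a\xi^2+b\eta^2)/q$, where $\xi=1-\sqrt{p\mu}$ and $\eta=\sqrt\mu-\sqrt p$. Since $\xi+\sqrt p\,\eta=q$, the Cauchy–Schwarz inequality gives the lower bound $q/(1/a+p/b)=\gamma$. Equality holds when $\eta/\xi=a\sqrt p/b$. This value is attained, because $\eta/\xi$ goes from 0 to 1 on $[p,1]$.

Concatenating chains in diagonal blocks shows that $\mathbb E\ell_m\le n\psi(m/n)$. Changing one row changes $\ell_m$ by at most one. Thus, the bounded differences inequality (McDiarmid 1989) yields

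$$\Pr\big(\ell_m>n\psi(m/n)+n^{2/3}\big)\le e^{-2n^{1/3}}.$$

Apply Proposition 8 and a union bound over $(k,m)$. With probability $1-o(1)$, every decision that avoids forbidden edges by deleting $r$ rows and $s\le r$ columns satisfies $k\le n\psi(m/n)+n^{2/3}$, where $k=n-r$ and $m=k+s$. By (8), its cost is

$$ar+bs=a(n-k)+b(m-k)\ge\gamma n-(a+b)n^{2/3}.$$

For $s>r$, the transposed argument gives the same lower bound on $as+br$, and $ar+bs\ge as+br$. This proves the first claim.

For the product follower, let $\mu$ attain (8), and take $m=\lfloor\mu n\rfloor$ and $k=\ell_m$. Proposition 8 provides a decision of cost $a(n-k)+b(m-k)$, which is $(\gamma+o(1))n$ in probability. □

Thus, once both sides can be interdicted at fixed costs, the optimum does depend on the follower. It is asymptotically $\gamma n$ for the product follower. For the diagonal follower of Sect. 5.1 it is asymptotically $aqn$, since every forbidden diagonal edge must lose an endpoint.

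## 6 Concluding remarks

One-sided assignment interdiction has a unique stable solution under any fixed lexicographic tie-breaking rule. With forbidden edges and equal deletion costs this solution is optimal, and under **A3** its distribution does not depend on the follower's profits. Both restrictions matter. Two different deletion costs make the problem *NP*-hard, and deletions on both sides make the optimal value depend on the follower.

We have not determined the optimal value for continuous leader's costs with the sum objective, where Proposition 6 gives only an upper bound. It would also be interesting to identify other lower-level problems for which condition (4) always has a solution. For such problems the counting argument of Proposition 2 would again imply uniqueness.
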